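# Hardness of Communication-efficient Sensor Placement for a Fixed Compactly Supported Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Wireless sensors should be placed where they are informative and can reach a base station cheaply. Krause, Guestrin, Gupta and Kleinberg approximate this tradeoff for *local* objectives, and state that Gaussian mutual information is local whenever the kernel has compact support. We show that this statement is false, and that the guarantee it would imply cannot be recovered by another algorithm.

Our lower bound uses one fixed stationary kernel, that of white noise averaged over a box of side two. An instance is a finite set of lattice points with a base station and a budget $B$. Unless NP has randomized quasi-polynomial algorithms, no such algorithm achieves a ratio of $O(\log^{1-\varepsilon}B)$ in $\mathbb Z^3$, even if it may trade cost against quality. In $\mathbb Z^4$ the same holds with $B$ replaced by the number of locations, or by the condition number $\kappa$ of the covariance matrix.

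We also find the optimal locality constant of mutual information for kernels of given range and condition number. This yields a bicriteria $O(\log\kappa)$-approximation for bounded range and doubling dimension, so the exponent in our lower bound is optimal.

**Keywords:** sensor placement, mutual information, Gaussian Processes, locality, hardness of approximation, electrical networks

## 1 Introduction

A network that monitors the temperature in a building must balance two needs. Its sensors should predict the field at unsensed locations, and its links should be cheap. Krause et al. (2010) model the field by a Gaussian Process (GP), measure prediction quality by mutual information, and measure communication by the cost of a Steiner tree.

Their algorithm, pSPIEL, is analyzed for monotone submodular objectives that are $(r,\gamma)$-*local*. This means that a set of sensors keeps a fraction $\gamma$ of its value in the presence of sensors at distance at least $r$. The algorithm obtains a fraction $\Omega(\gamma)$ of the optimal quality at $O(r\cdot\dim)$ times the optimal cost, where $\dim$ is the doubling dimension. Section 5.1 of their paper connects this guarantee to GPs by asserting that mutual information is $(r,1)$-local for a compactly supported kernel. A short-range kernel in a low-dimensional space would then allow a constant-factor approximation.

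However, mutual information depends on the inverse of the covariance matrix as well as on the matrix itself, and the inverse can have long range. In this paper, we show that these long-range effects can be *programmed* by the choice of candidate locations alone. Rows of locations act as wires. Two wires that cross stay electrically separate if the crossing point is a location, and are joined if it is not.

Our contributions are the following.

- **A lower bound for a fixed kernel.** Assume that NP has no randomized quasi-polynomial algorithms. Then placement with a base station, on subsets of $\mathbb Z^3$ or $\mathbb Z^4$, has no $O(\log^{1-\varepsilon}B)$-approximation (Theorem 2). Ratio $O(\log B)$ is achievable, within twice the budget, for *arbitrary* monotone submodular objectives and metrics with distances at least one (Belgi and Nutov, 2026). Thus stationarity, compact support and low dimension together do not improve the exponent.
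- **The exact locality constant.** For kernels of given range and condition number, the best $\gamma$ is expressed by a Chebyshev polynomial (Theorem 1).
- **A nearly matching algorithm.** For bounded range and doubling dimension, we obtain a fraction $\Omega(1/\log 2\kappa)$ of the optimal quality at a constant multiple of the budget (Theorem 5). Inserting the corrected locality constant into the pSPIEL bound would give a ratio of order $\sqrt\kappa$.

All proofs are in the Appendix.

## 2 Problem statement

Let $(V,d)$ be a metric space of $n$ locations, in which distinct locations are at distance at least one. We write $\dim$ for the larger of its doubling dimension and 1. A base station is located at $s\in V$. The *communication cost* $c(A)$ of a placement $A\subseteq V$ is the least cost of a tree in $V$ that contains $A\cup\{s\}$. This is the rooted setting of Krause et al., with the base station not required to sense. In our hard instances it makes no difference whether it senses.

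### 2.1 What is being approximated?

Let $X_V$ be Gaussian with positive definite covariance matrix $\Sigma$, and put $J=\Sigma^{-1}$. The *sensing quality* is $F(A)=I(X_A;X_{V\setminus A})$. It is nonnegative and submodular, but not monotone. Since $X_A$ has conditional covariance $(J_{AA})^{-1}$ given the other variables,

$$F(A)=\tfrac12\log\det\Sigma_{AA}+\tfrac12\log\det J_{AA}.\tag{1}$$

Logarithms are natural. We say that $\Sigma$ has *range* $\rho\ge1$ if $\Sigma_{uv}=0$ whenever $d(u,v)>\rho$. The *condition number* $\kappa$ is the ratio of its extreme eigenvalues.

An *$(\alpha,\beta)$-algorithm*, where $\alpha\ge1\ge\beta$, receives a budget $B$ and a quota $Q$. It is promised that some $A^*$ has $c(A^*)\le B$ and $F(A^*)\ge Q$. It must return a placement $A$ with

$$c(A)\le\alpha B,\qquad \mathbb E\,F(A)\ge\beta Q.$$

Its *ratio* is $\alpha/\beta$. Bicriteria algorithms for minimizing cost under a quota, or for maximizing quality under a budget, both have this form.

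### 2.2 What is a box instance?

The *box kernel* on $\mathbb Z^m$ is

$$\mathcal K(u,v)=\prod_{i=1}^m\max\Big\{0,\;1-\frac{|u_i-v_i|}{2}\Big\}.$$

It is the covariance of $X_u=2^{-m/2}\sum_{e\in\{0,1\}^m}W_{u+e}$, where the $W_v$ are independent standard Gaussians.

A *box instance* is a finite set $V\subset\mathbb Z^m$ with this kernel, the $\ell_1$ distance and a base station. Its range is at most $m$, and its doubling dimension is $O(m)$.

## 3 Problem structure: how local is mutual information?

Following Krause et al., call $F$ *$(r,\gamma)$-local* if

$$F(A_1\cup A_2)\ge F(A_1)+\gamma F(A_2)\qquad\text{whenever } d(A_1,A_2)\ge r.$$

Equation (1) is symmetric in $\Sigma$ and $J$. Hence $F$ is also the mutual information function of the *dual field* $Y\sim N(0,J)$. Finite range makes $Y$ a Markov field, and a Markov field can be strongly correlated over long distances.

We use one standard fact (Lyons and Peres, 2016, Chapter 2). Suppose $y^T\Sigma y$ is the energy of the potential $y$ in a grounded electrical network. Then $\operatorname{Var}Y_v$ is the effective resistance from $v$ to ground, and $\operatorname{Var}(Y_u-Y_v)$ is the effective resistance between $u$ and $v$.

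### 3.1 A compact kernel without locality

Take the box kernel on $V=\{-\Lambda+1,\dots,\Lambda-1\}\subset\mathbb Z$. Negating every other variable does not change $F$. It turns $\Sigma$ into the energy matrix of a path of resistors of value 2, grounded at $\pm\Lambda$.

For an integer $2\le r<\Lambda$, we get $\operatorname{Var}Y_0=\Lambda$ and $\operatorname{Var}(Y_0\mid Y_{-r},Y_r)=r$. By (1),

$$F(\{0\})=\tfrac12\log\Lambda,\qquad F(\{-r,0,r\})-F(\{-r,r\})=\tfrac12\log r.$$

Letting $\Lambda$ grow shows that no pair $(r,\gamma)$ with $\gamma>0$ works for this kernel.

### 3.2 The optimal locality constant

The parameter missing from the locality claim is the condition number. Let $T_t$ be the Chebyshev polynomial of degree $t\ge1$. For $\kappa>1$, put

$$\gamma_t(\kappa)=1-T_t\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2}=\tanh^2\Big(t\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)=\Theta\Big(\min\Big\{1,\frac{t^2}{\kappa}\Big\}\Big).$$

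**Theorem 1.** *If $\Sigma$ has range $\rho$ and condition number at most $\kappa$, then $F$ is $(r,\gamma_t(\kappa))$-local for every $r>t\rho$.*

*The constant is optimal for all $t$ and $\kappa$. For every $\gamma>\gamma_t(\kappa)$, the unit-length path on $t+2$ vertices carries a covariance matrix of range 1 and condition number at most $\kappa$ whose mutual information is not $(t+1,\gamma)$-local.*

Thus the worst-case radius needed for constant $\gamma$ has order $\rho\sqrt\kappa$.

## 4 Hardness of approximation

The failure of locality does not by itself exclude a good algorithm. Our main result does.

**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}n})$, and fix $0<\varepsilon<1$ and $m\in\{3,4\}$. No randomized quasi-polynomial-time algorithm has ratio $O(\log^{1-\varepsilon}B)$, as $B\to\infty$, on rooted box instances in $\mathbb Z^m$.*

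*For $m=4$, this holds even on instances with $n,\kappa\le B^{65}$. In particular, ratios $O(\log^{1-\varepsilon}n)$ and $O(\log^{1-\varepsilon}2\kappa)$ are impossible in $\mathbb Z^4$.*

Trees and closed tours through $s$ differ in cost by a factor of at most two. The theorem therefore also applies to informative path planning with both endpoints at $s$.

We reduce from Group Steiner Tree, which asks for a cheapest tree meeting each of several groups of vertices. Halperin and Krauthgamer (2003) prove that it has no $\log^{2-\varepsilon}N$-approximation for any fixed $\varepsilon>0$, where $N$ is the input size, unless NP has quasi-polynomial Las Vegas algorithms. This holds even on hierarchically well-separated trees. Their reduction takes quasi-polynomial time, so under our assumption it also excludes randomized quasi-polynomial algorithms.

Our reduction has three steps.

1. We lay out many copies of the hierarchy as points in the plane, called *ports*. Each copy of a group is called a *channel*.
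2. We build a set of locations above the ports. Its dual field is an electrical network that joins the ports of each channel. A sensor is then very valuable only if it is the first on its channel.
3. From a good placement, we extract one copy in which many groups are met cheaply. We repeat on the remaining groups.

### 4.1 Laying out the ports

Let $\mathcal P_0,\dots,\mathcal P_h$, with $h\ge1$, be successively coarser partitions of a set $U$. The first consists of singletons, and the last is $\{U\}$. For $S\subseteq U$, define

$$\varphi(S)=\sum_{i=0}^h4^i\,\big|\{C\in\mathcal P_i:C\cap S\ne\emptyset\}\big|.$$

A hierarchy of large degree does not embed in the plane with small distortion. With enough copies, however, its cost $\varphi$ can be reproduced on average. A *rectilinear network* is a connected finite union of axis-parallel segments.

**Lemma 3.** *Let $R\ge|U|$ be a power of two. In time polynomial in $R$ and $h$, one can find distinct ports $p(e,j)\in(4\mathbb Z)^2\cap(0,16R4^h)^2$, for $e\in U$ and $0\le j<R$, with these properties.*

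1. *For every nonempty $S\subseteq U$, some rectilinear network of length at most $32R\varphi(S)$ contains the origin and all $p(e,j)$ with $e\in S$.*
2. *If a rectilinear network $\Gamma$ of length $\ell$ contains the origin, then the sets $S_j=\{e:p(e,j)\in\Gamma\}$ satisfy $\sum_j\varphi(S_j)\le\ell/4$.*

### 4.2 Wiring the channels

A location is *above* a port $p$ if its first two coordinates are $p$. Put $s=(2,\dots,2)$ and $a_p=(p,2,0)$. Here and below, the fourth coordinate is omitted when $m=3$. Let

$$\Lambda=B^{\lceil\log B\rceil}\ \text{ if } m=3,\qquad \Lambda=B^8\ \text{ if } m=4.$$

**Lemma 4.** *Let $B$ be a sufficiently large integer. Suppose a set of ports in $(4\mathbb Z)^2\cap(0,B)^2$ is partitioned into $M\le B$ channels, each of size at most $B$. In time polynomial in $\Lambda$, one can construct a box instance $V\subseteq[-\Lambda,\Lambda]^m$, containing $s$ and every $a_p$, with these properties.*

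1. *If $A$ consists of one location $a_p$ from each channel, then $F(A)\ge\frac14M\log\Lambda$.*
2. *Every location other than $s$ within distance $B^2$ of $s$ is above a port. If $A$ lies within this distance and the ports below it belong to exactly $q$ channels, then*
$$F(A)\le\Big(q+O\Big(|A|\,\frac{\log\log B}{\log B}\Big)\Big)\log\Lambda.$$
3. *The condition number is $O(\Lambda^{2m})$.*

The first sensor on a channel earns about the logarithm of its resistance to ground. Each further sensor earns at most the logarithm of its resistance to the first. The wires that join different ports must be out of reach of the budget, so in three dimensions our construction makes the second resistance polynomial in $B$. This is why we take $\Lambda$ to be quasi-polynomial there.

In four dimensions, each port can have its own two-dimensional mesh. The second resistance then falls to $O(\log B)$, and polynomial $\Lambda$ suffices.

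## 5 Approximation algorithm

We now show that the exponent in Theorem 2 cannot be increased. Evaluations of $F$, and arithmetic on its values, count as unit-cost operations.

**Theorem 5.** *Let $F$ be nonnegative, submodular and $(r,\gamma)$-local, with $F(\emptyset)=0$ and given $r\ge1$. There is a randomized polynomial-time $(\alpha,\beta)$-algorithm with*

$$\alpha=O(\dim),\qquad\beta=\Omega\Big(\frac{\gamma}{\log(2+\min\{B,r\})}\Big).$$

*For Gaussian mutual information with range $\rho$, this gives $\alpha=O(\dim)$ and $\beta=\Omega(1/\log(2+\min\{B,\rho\kappa\}))$.*

Monotonicity is not assumed, so the hardness in Theorem 2 is due to the lack of locality. We handle nonmonotone objectives by applying the classical monotone closure to a random subset.

**Lemma 6.** *Let $F$ be nonnegative and submodular with $F(\emptyset)=0$, and let $Z$ be a uniformly random subset of $V$. Define*

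$$g(S)=\min\{F(T):S\cap Z\subseteq T\subseteq Z\}.$$

*Then $g$ is monotone and submodular, and $0\le g(S)\le F(S\cap Z)$. For each fixed $S$, we have $\mathbb E\,g(S)\ge F(S)/4$.*

We use four known polynomial-time subroutines.

- Submodular minimization evaluates $g$ (Schrijver, 2000).
- One can sample a partition into clusters of diameter at most $\theta r$, where $\theta=O(\dim)$, in which each location is *padded* with probability at least $1/2$. A location is padded if its $r$-ball lies in its cluster (Gupta et al., 2003).
- For a normalized monotone submodular reward, one can find a walk with given endpoints and length budget whose value is $\Omega(1/\log 2k)$ times that of any $k$ vertices on a feasible walk (Belgi and Nutov, 2026, Theorem 3(i)). Since distances are at least one, this approximates the best walk of length at most $\ell$ within $O(\log(2+\ell))$.
- Rooted orienteering with additive rewards has a constant-factor approximation (Chekuri et al., 2012).

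The algorithm is pSPIEL with short walks in place of single sensors.

1. Sample $Z$. If $B\le r$, approximately maximize $g$ over closed walks from $s$ of length at most $2B$, and return the visited locations that lie in $Z$.
2. Otherwise, independently sample a padded partition. Let $C_i$ be the set of padded locations in cluster $i$, and pick a center $z_i$ in each nonempty $C_i$.
3. Set $S_{i,0}=\emptyset$. For $j=1,\dots,n$, form $S_{i,j}$ by adding to $S_{i,j-1}$ the locations of $C_i$ on one walk. The walk starts in $C_i$, has length at most $r$, and approximately maximizes the increase in $g$.
4. Attach to $(V,d)$, at each $z_i$, a chain of $n$ edges of length $(\theta+1)r$. Its $j$th new node has reward $g(S_{i,j})-g(S_{i,j-1})$.
5. Put $B'=B+3B(2\theta+1)$, and run additive orienteering from $s$ with budget $2B'$. If the resulting walk reaches depth $j_i'$ in chain $i$, return $A=Z\cap\bigcup_iS_{i,j_i'}$.

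## 6 Related work

### 6.1 Hardness of sensor placement

Krause et al. (2008) prove NP-hardness of maximizing Gaussian mutual information when the covariance matrix is part of the input. Mahalanabis and Štefankovič (2012) prove NP-hardness of minimizing prediction error in Gaussian free fields. Jakkala et al. (2026) obtain logarithmic hardness for a problem with variance thresholds, using a nonstationary kernel built for each instance. We know of no earlier superconstant lower bound for mutual information with a kernel fixed in advance.

### 6.2 Submodular optimization under connectivity constraints

Chekuri and Pál (2005) derive nearly logarithmic hardness of submodular orienteering from the result of Halperin and Krauthgamer. The third step of our reduction follows their argument. Their objectives are general coverage functions, and their metrics have unbounded doubling dimension.

Safra and Schwartz (2006) rule out constant factors for group problems in the plane. Antoniadis et al. (2020) observe polylogarithmic hardness in Euclidean spaces of unrestricted dimension. These results do not concern GP objectives.

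The chains in Section 5 are the modular approximation graph of Krause et al. (2010). Cervenjak et al. (2026) also select small connected pieces greedily, to make a ratio depend on a radius. Theorem 5 combines these ideas with known subroutines, and is included to show tightness. Our main contributions are Theorems 1 and 2 and the wiring of Lemma 4.

### 6.3 Decay of correlations

Polynomial approximation is a classical way to bound maximal correlations (Kolmogorov and Rozanov, 1960) and entries of inverses of banded matrices (Demko et al., 1984). The correlation bound in our proof of Theorem 1 uses their method. We combine it with Gaussian data processing to obtain the sharp multiplicative constant for sets of any size. Newsom and Levin (2026) exhibit finite-range correlations together with slowly decaying conditional mutual information in quantum Gaussian states.

## 7 Conclusions

Compact support does not make Gaussian mutual information local. The analysis of pSPIEL for objectives that are local and monotone is unaffected, but it does not extend to all compactly supported kernels. Under our complexity assumption, the best bicriteria ratio for rooted placement with bounded range and doubling dimension is logarithmic in the condition number, up to an arbitrarily small change in the exponent. One fixed kernel on subsets of $\mathbb Z^4$ already forces this ratio.

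**Future work.** Our lower bound needs a base station and an irregular set of candidate locations. It leaves open the unrooted problem and the box kernel in the plane. In $\mathbb Z^3$ its exponent is optimal in terms of $B$, but in terms of $n$ or $\kappa$ it gives only the exponent $1/2-\varepsilon$.

## References

Antoniadis, A., Kisfaludi-Bak, S., Laekhanukit, B., and Vaz, D. 2020. On the approximability of the traveling salesman problem with line neighborhoods. arXiv:2008.12075.

Belgi, A. and Nutov, Z. 2026. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745.

Cervenjak, P., Gan, J., Kakimura, N., Umboh, S. W., and Wirth, A. 2026. A radius-sensitive approximation algorithm for connected submodular maximization. In *AAMAS*. arXiv:2605.30053.

Chekuri, C., Korula, N., and Pál, M. 2012. Improved algorithms for orienteering and related problems. *ACM Transactions on Algorithms 8*.

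Chekuri, C. and Pál, M. 2005. A recursive greedy algorithm for walks in directed graphs. In *FOCS*.

Demko, S., Moss, W. F., and Smith, P. W. 1984. Decay rates for inverses of band matrices. *Mathematics of Computation 43*.

Gupta, A., Krauthgamer, R., and Lee, J. R. 2003. Bounded geometries, fractals, and low-distortion embeddings. In *FOCS*.

Halperin, E. and Krauthgamer, R. 2003. Polylogarithmic inapproximability. In *STOC*.

Jakkala, K., Wakulicz, J., Dansereau, D. G., Akella, S., Liu, L., and O'Kane, J. M. 2026. Informative path planning with Gaussian processes: Error bounds, algorithms, and benchmarks. arXiv:2611.16877.

Kolmogorov, A. N. and Rozanov, Yu. A. 1960. On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and Its Applications 5*.

Krause, A., Guestrin, C., Gupta, A., and Kleinberg, J. 2010. Robust sensor placements at informative and communication-efficient locations. Technical Report CMU-ML-10-108.

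Krause, A., Singh, A., and Guestrin, C. 2008. Near-optimal sensor placements in Gaussian processes. *Journal of Machine Learning Research 9*.

Lyons, R. and Peres, Y. 2016. *Probability on Trees and Networks*. Cambridge University Press.

Mahalanabis, S. and Štefankovič, D. 2012. Subset selection for Gaussian Markov random fields. arXiv:1209.5991.

Newsom, D. C. and Levin, M. 2026. An instability of the quantum Markov length. arXiv:2610.12929.

Safra, S. and Schwartz, O. 2006. On the complexity of approximating TSP with neighborhoods and related problems. *Computational Complexity 14*.

Schrijver, A. 2000. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B 80*.

## APPENDIX

### Proof of Theorem 1

**Locality.** Suppose $d(A_1,A_2)>t\rho$. Then $\Sigma_{A_1A_2}=0$, and (1) gives

$$F(A_1)+F(A_2)-F(A_1\cup A_2)=I(Y_{A_2};Y_{A_1}).\tag{2}$$

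Let $\partial$ be the set of locations outside $A_2$ within distance $\rho$ of it. Then $d(\partial,A_1)>(t-1)\rho$. The precision matrix of $Y$ is $\Sigma$, so $Y_{A_2}$ is independent of all remaining variables given $Y_\partial$. In particular,

$$F(A_2)=I(Y_{A_2};Y_\partial).$$

If $\partial$ is empty, this quantity and (2) both vanish, and we are done.

Scale $\Sigma$ so that its spectrum lies in $[1,\kappa]$, and put $\eta=1/T_t(\frac{\kappa+1}{\kappa-1})$. The identity

$$1-xf(x)=\eta\,T_t\Big(\frac{\kappa+1-2x}{\kappa-1}\Big)$$

defines a polynomial $f$ of degree $t-1$ with $\|I-\Sigma f(\Sigma)\|\le\eta$. The matrix $f(\Sigma)$ vanishes between locations more than $(t-1)\rho$ apart. So for vectors $a$ and $b$ supported on $\partial$ and $A_1$ respectively,

$$|a^TJb|=\big|a^TJ^{1/2}(I-\Sigma f(\Sigma))J^{1/2}b\big|\le\eta\sqrt{a^TJa}\,\sqrt{b^TJb}.\tag{3}$$

Transform each of $Y_{A_2},Y_\partial,Y_{A_1}$ linearly to have identity covariance. Call the resulting cross-covariance matrices $C_{2\partial}$, $C_{\partial1}$ and $C_{21}$. The Markov property gives $C_{21}=C_{2\partial}C_{\partial1}$, and (3) gives $\|C_{\partial1}\|\le\eta$. The singular values, padded with zeros, therefore satisfy $\sigma_i(C_{21})\le\eta\,\sigma_i(C_{2\partial})$.

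The mutual information of two such vectors is $\sum_i\psi(\sigma_i^2)$, where $\psi(x)=-\frac12\log(1-x)$. Since $\psi$ is increasing and convex with $\psi(0)=0$, we have $\psi(\eta^2x)\le\eta^2\psi(x)$. Hence (2) is at most $\eta^2F(A_2)$, as required.

**Optimality.** Choose $1<\kappa'<\kappa$ with $\gamma_t(\kappa')<\gamma$, and put $x=\frac{\kappa'+1}{\kappa'-1}$. On the path $0,\dots,t$, let $P$ be the symmetric matrix with entries $(\deg i\cdot\deg j)^{-1/2}$ on edges and zero elsewhere. Its spectrum lies in $[-1,1]$, so $xI-P$ has condition number at most $\kappa'$.

By the Chebyshev recurrence, every row of $xI-P$ except the last annihilates the vector $(\sqrt{\deg i}\;T_i(x))_i$. This vector is thus proportional to the last column of the inverse. The two endpoints have equal variance by symmetry, so $Y_0$ and $Y_t$ have correlation $1/T_t(x)$.

Add a vertex $-1$, with diagonal entry $x$ and with entry $\delta\ne0$ between $-1$ and $0$. For small $\delta$, the condition number is at most $\kappa$. The dual field is a Markov chain, so correlations multiply along the path. As $\delta\to0$, the correlation of $Y_{-1}$ and $Y_0$ is nonzero and tends to zero. Consequently,

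$$\frac{I(Y_{-1};Y_t)}{I(Y_{-1};Y_0)}\longrightarrow T_t(x)^{-2}=1-\gamma_t(\kappa')>1-\gamma.$$

By (2), the sets $A_2=\{-1\}$ and $A_1=\{t\}$ violate $(t+1,\gamma)$-locality. □

### Proof of Lemma 3

Regard clusters at different levels as distinct. Give the top cluster multiplicity $R$. For every other cluster $C$, let its multiplicity $\mu_C$ be the least power of two that is at least $|C|$. The multiplicities of the children of $C$ divide $\mu_C$ and sum to at most $2\mu_C$.

For $C\in\mathcal P_i$, split $\{0,\dots,R-1\}$ into consecutive blocks of length $\mu_C$. We assign to each block $I$ a square $\Pi(C,I)$ of side $w_C=16\mu_C4^i$. The top square has its lower left corner at the origin.

For $i\ge1$, the *inner square* of $\Pi(C,I)$ is the concentric square of side $w_C/2$. For each child $C'$, arrange the squares $\Pi(C',I')$ with $I'\subseteq I$ side by side in a row. Each row has length $w_C/4$, and the heights of all the rows sum to at most $w_C/2$. Stack the rows in the inner square, starting from its lower left corner.

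Let $p(e,j)$ be the center of the level-zero square $\Pi(\{e\},\{j\})$. All coordinates are multiples of four.

**Property 1.** For each square whose cluster meets $S$, draw its bottom edge and one vertical segment of its full height. At level zero, this segment passes through the center. At higher levels, it contains the left side of the inner square.

The bottom edges in each selected row form a segment that meets the parent's vertical segment. The drawing is therefore connected. Its length is at most

$$\sum_{C:\,C\cap S\ne\emptyset}\frac R{\mu_C}\cdot2w_C=32R\varphi(S).$$

**Property 2.** The *moat* of a square is its interior with the closed inner square removed. At level zero, it is the whole interior. Distinct moats are disjoint.

Suppose a square at level $i$ contains a port on $\Gamma$. The origin is not interior to the square, so $\Gamma$ has length at least $w_C/4=4\mu_C4^i$ in its moat. Every pair $(C,j)$ with $C\cap S_j\ne\emptyset$ gives such a square, and each square arises from at most $\mu_C$ values of $j$. Summing over the squares gives $4\sum_j\varphi(S_j)\le\ell$. □

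### Proof of Lemma 4

**The locations.** An *$i$-line* is a row of lattice points in which coordinate $i$ runs from $-\Lambda$ to $\Lambda$ and the other coordinates are fixed. Put $D=16B^2$, and call $[-D,D]^m$ the *core*. Each channel owns the following lines.

- Each of its ports $p$ has an *antenna*. For $m=3$, this is the 3-line through $(p,0)$. For $m=4$, it consists of the 3-lines through $(p,0,b)$ and the 4-lines through $(p,b,0)$, for all multiples $b$ of 8 in $[-D,D]$.
- The channel receives $B$ private heights $z\equiv4\pmod8$ in $(2B^2,D)$. There are enough heights because $M\le B$. At each of them it has a *coupler*. This consists of the 1-lines through $(p,z,0)$ for its ports $p$, and the 2-line through $(0,0,z,0)$.

Ports have positive first coordinate, so 2-lines miss all antennas. The heights modulo 8 ensure that couplers miss all 4-lines. Crossing lines thus have directions $\{3,4\}$, $\{1,3\}$ or $\{1,2\}$. In particular, no three lines meet at a point. All crossings lie in $(4\mathbb Z)^m$ and in the core.

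A crossing is a *junction* if its two lines belong to the same channel. Otherwise it is a *crossover*, and its directions are $\{1,3\}$.

Let $V$ consist of $s$ and all points of these lines, **except the junctions**. Call a location *ordinary* if it is neither $s$ nor a crossover. Every location other than $s$ within distance $B^2$ of $s$ is an ordinary antenna location in the core.

**The network.** The variable at $s$ is independent of all others, so it does not affect $F$ and we ignore it.

All fixed coordinates of lines are multiples of four. Hence the only nonzero off-diagonal entries of $\Sigma$ are:

- $1/2$ for consecutive locations on a line;
- $1/4$ for two neighbors of the same crossing that lie on different lines.

Multiply $X_v$ by $(-1)^{v_1+\dots+v_m}$. Then negate the ordinary variables on 1-lines and 4-lines. This leaves $F$ unchanged, and exactly one line at each crossing is negated. We continue to write $\Sigma$ for the new matrix.

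For a vector $y$ and a crossing, let $a_\pm$ and $b_\pm$ be the values of $y$ at the neighbors of the crossing on its two lines, with $b_\pm$ on the negated line. Then $y^T\Sigma y$ is the sum of the following terms.

| Feature | Term |
|---|---|
| Consecutive ordinary locations $u,v$ | $\frac12(y_u-y_v)^2$ |
| End $u$ of a line | $\frac12y_u^2$ |
| Junction | $\frac14\sum_{\sigma,\tau\in\{+,-\}}(a_\sigma-b_\tau)^2$ |
| Crossover $v$ | $\frac14(a_+-a_-)^2+\frac14(b_+-b_-)^2+\big(y_v-\frac{a_++a_-}2+\frac{b_++b_-}2\big)^2$ |

To check this, note that each ordinary location receives diagonal coefficient $1/2$ from each of its two sides. At any crossing, the matrix entries between an $a$ and a $b$ are $-1/4$. At a crossover, the products $a_+a_-$ and $b_+b_-$ cancel. The entries between $y_v$ and $a_\pm$ are $-1/2$, and those between $y_v$ and $b_\pm$ are $+1/2$. These are exactly the signed kernel values.

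The precision matrix of the ordinary coordinates of $Y$ is a Schur complement of $\Sigma$. It is obtained by minimizing the quadratic form over the crossover coordinates, which deletes the last square in each crossover term.

What remains is the energy of an electrical network with resistors of value 2 or 4, in which the ends of lines are attached to ground. Different channels share only the ground, so their ordinary coordinates in $Y$ are independent.

**Resistance to ground.** For every ordinary $v$ in the core, we claim that

$$\sqrt\Lambda\le\operatorname{Var}Y_v\le\Lambda^2.\tag{4}$$

Following the line of $v$ gives a path to ground with $O(\Lambda)$ resistors. This proves the upper bound.

For the lower bound, short together all nodes of the channel in $[-D-1,D+1]^m$. This can only decrease resistance. The channel has $O(B^3)$ lines, and each now contributes two parallel paths to ground of resistance $2(\Lambda-D)\ge\Lambda$. The resistance is therefore $\Omega(\Lambda/B^3)$. For large $B$ this exceeds $\sqrt\Lambda$, because $\Lambda\ge B^8$.

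**Resistance within a channel.** Let $u$ and $v$ be ordinary antenna locations in the core, above ports $p$ and $p'$ of the same channel. We claim that

$$\operatorname{Var}(Y_u-Y_v)\le\Delta,\qquad \Delta=\begin{cases}O(B^2)&\text{if } m=3,\\ O(\log B)&\text{if } m=4.\end{cases}\tag{5}$$

For $m=3$, a path through any coupler of the channel has $O(D)$ resistors.

For $m=4$, we use the standard fact that any two vertices of a $k\times k$ unit grid have effective resistance $O(\log k)$ (Lyons and Peres, 2016, Chapter 2). Choose one neighbor of each junction between the 3-lines and 4-lines of an antenna. Representatives of adjacent junctions are joined by paths of bounded length, and each resistor lies on boundedly many of these paths. Every ordinary core location of the antenna is a bounded number of resistors from a representative. So any two such locations are joined by a unit flow of energy $O(\log D)$. This settles the case $p=p'$.

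Otherwise, for each of the channel's $B$ heights $z$, form a unit flow in three parts:

1. from $u$ to $(p,z+1,0)$ within the first antenna;
2. from there to $(p',z+1,0)$ along a path of $O(B)$ resistors through the coupler;
3. from there to $v$ within the second antenna.

Average these flows over $z$. By convexity, the averaged first and third parts have energy $O(\log D)$. The middle paths are edge-disjoint and each carries flow $1/B$, so their total energy is $B\cdot O(B)\cdot B^{-2}=O(1)$. The energy of a sum of three flows is at most three times the sum of their energies. Thomson's principle now gives (5).

**Property 1.** Here $\Sigma_{AA}$ is the identity, and $J_{AA}$ is diagonal. By (1) and (4), $F(A)\ge\frac14M\log\Lambda$.

**Property 2.** Hadamard's inequality gives $\det\Sigma_{AA}\le1$. In each channel met by $A$, choose one $v\in A$, and replace every other selected variable $Y_u$ of that channel by $Y_u-Y_v$. This does not change the determinant of the covariance matrix. Hadamard's inequality, with (4) and (5), then gives $\det J_{AA}\le\Lambda^{2q}\Delta^{|A|}$. Thus

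$$F(A)\le q\log\Lambda+\tfrac12|A|\log\Delta.$$

In both dimensions, $\log\Delta/\log\Lambda=O(\log\log B/\log B)$.

**Property 3.** Before the sign changes, $\Sigma$ is a principal submatrix of the $m$th tensor power of the one-dimensional kernel matrix of order $2\Lambda+1$. That matrix has eigenvalues $1+\cos\frac{\pi j}{2\Lambda+2}$ for $1\le j\le2\Lambda+1$. They lie between $\Omega(\Lambda^{-2})$ and 2. Hence $\Sigma$ is positive definite, and $\kappa=O(\Lambda^{2m})$. □

### Proof of Theorem 2

Suppose an algorithm has ratio $\alpha/\beta=O(\log^{1-\varepsilon}B)$. We use it to approximate Group Steiner Tree on a hierarchically well-separated tree.

**Preparation.** The metric of such a tree is within a constant factor of an ultrametric $\delta$. To define it, assign to two distinct vertices the length of the child edges of their lowest common ancestor.

Treat the root as a singleton group. Duplicate vertices at distance zero to make the groups disjoint, and discard vertices in no group. Up to a constant factor, the task is now to find a set $S$ that meets all groups and has the least spanning tree cost $\operatorname{mst}(S)$. Let $N$ be the number of points. We may assume that $N$ is large and that the optimum is positive.

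Guess a point $e_0$ of an optimal set, and a number $\ell^*$ between the optimum and twice the optimum. Polynomially many guesses suffice. We impose the time bound on every trial and keep the cheapest feasible result, so we need only analyze the correct guess. Discard all points farther than $\ell^*$ from $e_0$. The remaining ultrametric has diameter at most $\ell^*$.

We proceed in rounds. Suppose $k$ groups are still unmet, and let $U$ be their union. Scale distances by $k/\ell^*$, so that the diameter is at most $k$. In an ultrametric,

$$\operatorname{mst}(S)=\int_0^\infty(\nu_S(t)-1)\,dt,\tag{6}$$

where $\nu_S(t)$ counts the classes of the relation $\delta\le t$ that meet $S$. In particular, $\operatorname{mst}$ is monotone. So some $S^*\subseteq U$ has exactly one point in each remaining group and satisfies $\operatorname{mst}(S^*)\le k$.

Choose $h$ with $k<4^h\le4k$. Let $\mathcal P_0$ consist of singletons, and for $1\le i\le h$ let $\mathcal P_i$ consist of the classes of $\delta\le4^i$. Splitting (6) at powers of four gives

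$$\operatorname{mst}(S)\le4\varphi(S),\qquad \varphi(S^*)\le k+\tfrac43\operatorname{mst}(S^*)+\sum_{i=1}^h4^i\le8k.\tag{7}$$

**The instance.** Let $R$ be the least power of two that is at least $N$, and apply Lemma 3. For each remaining group $G$ and each $j<R$, make $\{p(e,j):e\in G\}$ a channel. Set

$$M=Rk,\qquad B=600M,\qquad Q=\tfrac14M\log\Lambda.$$

All ports lie in $(0,64M)^2$, and each channel has at most $N\le B$ ports. So Lemma 4 applies. Also $\log B=\Theta(\log N)$ in every round, so we may fix $L=O(\log^{1-\varepsilon}N)$ with $\alpha/\beta\le L$ throughout.

The set $A^*=\{a_{p(e,j)}:e\in S^*,\,j<R\}$ has quality at least $Q$. By Lemma 3 and (7), a rectilinear network of length at most $256M+6$ connects it to $s$. Doubling and shortcutting this network gives $c(A^*)\le B$. The promise therefore holds.

**The value.** Let $A$ be the algorithm's output. It lies within distance $\alpha B\le LB\le B^2$ of $s$, and $|A|\le\alpha B+1$. The error term in Lemma 4 is

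$$O\Big(\alpha M\frac{\log\log B}{\log B}\Big)=\beta M\cdot O\Big(L\,\frac{\log\log B}{\log B}\Big)=o(\beta M).$$

Since $\mathbb E\,F(A)\ge\beta Q$, the number $q$ of channels met satisfies $\mathbb E\,q\ge\beta M/5$. As $q\le M$, the event $q\ge\beta M/10$ has probability at least $\beta/10\ge1/(10L)$.

Run the algorithm $N$ times and keep the output with the largest $q$. The event then fails with probability at most $e^{-N/(10L)}$.

**The cost.** Let $S_j$ consist of those $e$ for which $A\setminus\{s\}$ has a location above $p(e,j)$. Let $q_j$ be the number of groups met by $S_j$, so that $\sum_jq_j=q$.

Draw a cheapest tree for $A$ with rectilinear edges, and project it to the first two coordinates. Join the projection to the origin with extra length 4. Lemma 3 gives $\sum_j\varphi(S_j)\le(\alpha B+4)/4\le\alpha B$. Hence the nonempty $S_j$ that minimizes $\varphi(S_j)/q_j$ satisfies

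$$\varphi(S_j)\le\frac{10\alpha B}{\beta M}\,q_j=O(L)\,q_j.$$

Buy a spanning tree of $S_j$ and one edge joining it to $e_0$. The edge costs at most $k<4^h\le\varphi(S_j)$. By (7), the whole purchase costs at most $5\varphi(S_j)$. In the original units this is $O(L\ell^*q_j/k)$, and it meets $q_j$ of the $k$ remaining groups.

There are at most $N$ rounds, and the fractions $q_j/k$ sum to at most $1+\log N$ over them. With high probability, the total cost is $O(\log^{2-\varepsilon}N)\,\ell^*$. Every box instance has size quasi-polynomial in $N$, so the whole procedure takes quasi-polynomial time. This contradicts the theorem of Halperin and Krauthgamer, applied with $\varepsilon/2$.

Finally, for $m=4$ we have $n\le(2B^8+1)^4$ and $\kappa=O(B^{64})$. Both are at most $B^{65}$ for large $B$. □

### Proof of Lemma 6

Monotonicity and the bounds $0\le g(S)\le F(S\cap Z)$ follow from the definition. If $T$ and $T'$ are minimizers for $S$ and $S'$, then $T\cup T'$ is feasible for $S\cup S'$, and $T\cap T'$ is feasible for $S\cap S'$. Submodularity of $F$ therefore gives submodularity of $g$.

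Condition on $S_1=S\cap Z$. Let $Z'$ agree with $Z$ on $S$ and be its complement outside $S$. The sets $Z$ and $Z'$ have the same conditional distribution. Their minimizers $T$ and $T'$ intersect exactly in $S_1$, so

$$F(T)+F(T')\ge F(S_1)+F(T\cup T')\ge F(S_1).$$

Thus $\mathbb E[g(S)\mid S_1]\ge F(S_1)/2$. Similarly, $F(S_1)+F(S\setminus S_1)\ge F(S)$ gives $\mathbb E\,F(S_1)\ge F(S)/2$. □

### Proof of Theorem 5

Doubling a tree for $A^*$ gives a closed walk of length at most $2B$ through $A^*\cup\{s\}$. If $B\le r$, the claim follows from the walk subroutine and Lemma 6. Assume that $B>r$, and let $\lambda=O(\log(2+r))$ be the approximation factor in Step 3.

**The cost.** Each chain edge pays for one walk of length at most $r$, and for a connection of length at most $\theta r$ from its start to the center. Hence $c(A)\le2B'=O(\dim)\,B$.

**The value.** Cut the closed walk into at most $2B/r+1\le3B/r$ pieces of length at most $r$. Assign each point of $A^*$ to one piece that visits it. Distinct sets $C_i$ are more than $r$ apart, so each piece meets at most one of them. Thus $A^*\cap C_i$ is covered by $j_i\le n$ walks allowed in Step 3, where $\sum_ij_i\le3B/r$.

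Suppose $j_i>0$. By submodularity, each greedy step in cluster $i$ closes at least a fraction $1/(\lambda j_i)$ of the remaining gap to $g(A^*\cap C_i)$. Therefore

$$g(S_{i,j_i})\ge(1-e^{-1/\lambda})\,g(A^*\cap C_i)\ge\frac{g(A^*\cap C_i)}{2\lambda}.$$

Extend the tree for $A^*$ to the center of each such cluster, and then along $j_i$ edges of its chain. The resulting tree costs at most $B+(2\theta+1)r\sum_ij_i\le B'$. Step 5 collects a constant fraction of its reward. Applying locality to the clusters one at a time, we obtain

$$F(A)\ge\gamma\sum_iF(Z\cap S_{i,j_i'})\ge\gamma\sum_ig(S_{i,j_i'})\ge\Omega\Big(\frac\gamma\lambda\Big)\,g\Big(A^*\cap\bigcup_iC_i\Big).$$

Fix $Z$ and order the points of $A^*$. By submodularity, the value under $g$ of any subset of $A^*$ is at least the sum of its members' marginal values in this order. These marginal values are nonnegative, and each point is padded with probability at least $1/2$. So the last factor above has conditional expectation at least $g(A^*)/2$. Lemma 6 now gives $\mathbb E\,F(A)\ge\Omega(\gamma/\lambda)\,F(A^*)$.

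For mutual information, $\kappa=1$ implies $F=0$. Otherwise, take $t=\lceil\sqrt\kappa\rceil$ and $r=(t+1)\rho$. Theorem 1 gives $\gamma\ge\tanh^2 2>1/2$, and $r=O(\rho\kappa)$. This proves the last statement. □
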